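\documentclass[11pt]{article}
\usepackage{amsfonts,amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\bO}{\mathcal{O}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\mv}{\mathsf{mv}}
\newcommand{\one}{\mathbf{1}}

\begin{document}
\title{A Subsampled Newton-CG Method in which\\ Sample Size and CG Steps Add Rather Than Multiply}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A subsampled Newton method that runs $r$ conjugate gradient (CG) steps on a sample of $T$ Hessians pays for $Tr$ component Hessian-vector products. Berahas, Bollapragada and Nocedal showed that such an iteration locally halves the expected error when $T$ is of order $\sigma^2/\mu^2$ and $r$ exceeds the number of sampled eigenvalues outside a narrow cluster at the bottom of the spectrum. Here $\sigma^2$ bounds the variance of the component Hessians and $\mu$ is the strong convexity constant. We obtain the same contraction, under weaker assumptions, from an expected $\bO(\sigma^2/\mu^2+\rho)$ products, where $\rho=\min_j\{j+\sqrt{\lambda_{d-j}/\mu}\}$ and $\lambda_1\le\dots\le\lambda_d$ are the eigenvalues of the true Hessian at the solution. With the best local value of $\mu$, one has $\rho=\bO(\E[r])$ on every problem. The bound has no logarithmic factors and does not depend on the size of the outlying eigenvalues. We prove that it is optimal up to an absolute constant among randomized methods, for every variance level and every upper envelope of the spectrum, and that the fixed-sample method cannot attain it.
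\end{abstract}

\section{Introduction}\label{sec:intro}

This paper concerns the cost of Newton-type iterations for the finite sum problem
\begin{equation}\label{problem}
\min_{w\in\R^d}F(w)=\frac1n\sum_{i=1}^nF_i(w),
\end{equation}
where the $F_i$ are smooth and convex and $F$ is $\mu$-strongly convex. The methods of interest evaluate $\nabla F$ exactly and learn about curvature through component Hessian-vector products $\nabla^2F_i(w)v$. We ask how many such products are needed to halve the distance to the solution $w^*$.

Two obstacles must be overcome. Sampling noise calls for about $\sigma^2/\mu^2$ Hessians, where $\sigma^2$ bounds their variance. Ill conditioning calls for many steps of a linear solver. The subsampled Newton-CG method (SSN-CG) applies the whole sample at every CG step, so the two costs are multiplied. We give a new inner solver for which they are added. It needs
\begin{equation}\label{headline}
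\bO\Big(\frac{\sigma^2}{\mu^2}+\rho_*\Big),\qquad
\rho_*=\min_{j\ge0}\Big\{j+\sqrt{\lambda_{d-j}(\nabla^2F(w^*))/\mu}\Big\},
\end{equation}
products per iteration in expectation, and we prove a matching lower bound. Thus each large outlying eigenvalue costs $\bO(1)$ products with \emph{single} components, however large it is and however noisy the components are.

SSN-CG goes back to Byrd et al.\ \cite{byrd} and Martens \cite{martens}. Bollapragada et al.\ \cite{bbn} showed that $\bO((\sigma^2/\mu^2)\sqrt\kappa\log\kappa)$ products halve the expected error, where $\kappa$ is the condition number of the components. Berahas et al.\ \cite[Theorem 5.1]{source} replaced $\sqrt\kappa\log\kappa$ by a count of the outlying eigenvalues of the sampled Hessian. Theirs is the theorem that we improve. Roosta-Khorasani and Mahoney \cite{roosta} and Ye et al.\ \cite{ye} obtained guarantees in probability, with samples of order $\kappa\log d$ when progress is measured by function values or a Hessian-weighted norm. When CG is the inner solver, all of these results lead to a cost of the form sample size times iteration count.

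Stochastic iterations for the Newton system were proposed by Agarwal et al.\ \cite{lissa}. Accelerated stochastic approximation, due to Lan \cite{lan} and extended to state-dependent noise by Ilandarideva et al.\ \cite{ijll}, gives an additive cost $\sigma^2/\mu^2+\sqrt\kappa$ up to logarithms, but gains nothing from a favorable spectrum. For exact products, the quantity $\rho_*$ comes from the analysis of CG by Axelsson and Lindskog \cite{al}. Liu et al.\ \cite{liu} attained it up to logarithms by combining deflation with acceleration. Deflation has also been combined with stochastic solvers for linear models \cite{gonen,musco,liu}, again with logarithmic losses. Lower bounds for randomized methods with exact products were proved by Braverman et al.\ \cite{bhsw}, Liu et al.\ \cite{liu}, Derezi\'nski et al.\ \cite{dem} and Shamir \cite{shamir}. We know of no published bound of the form \eqref{headline}. The absence of logarithms matters here: a bound containing $\log\kappa$ or $\log d$ could not improve on \cite{source} for every problem, whereas \eqref{headline} is never of larger order (Proposition~\ref{prop:compare}).

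Section~\ref{sec:methods} recalls the theorem of \cite{source} and explains our approach. The algorithm is described in Section~\ref{sec:alg}. Section~\ref{sec:analysis} contains the convergence theorem, the complexity bounds and the lower bound, whose proof is in Appendix~\ref{app:lower}. Section~\ref{sec:final} discusses the limits of these results.

\section{Subsampled Newton Methods}\label{sec:methods}

\subsection*{Hessian Subsampling with a Fixed Sample}

At iteration $k$, SSN-CG averages $T$ randomly chosen component Hessians to form a matrix $A_k$. It runs $r_k$ steps of CG on $A_kp=-\nabla F(w_k)$, starting from zero, and adds the result to $w_k$. Berahas et al.\ assume that $\mu I\preceq\nabla^2F_i\preceq LI$ for all $i$, together with Assumptions A.2--A.4 of Section~\ref{sec:analysis}. With $\kappa=L/\mu$, they take $T\ge64\sigma^2/\mu^2$ and let $r_k$ be the least integer such that
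\begin{equation}\label{oldrule}
\frac{\lambda_{d-r_k+1}(A_k)-\lambda_1(A_k)}{\lambda_{d-r_k+1}(A_k)+\lambda_1(A_k)}\le\frac1{8\kappa^{3/2}}.
\end{equation}
They prove that if $\|w_0-w^*\|\le\min\{\frac{\mu}{2M},\frac{\mu}{2\gamma M}\}$, then
\begin{equation}\label{halving}
\E\|w_{k+1}-w^*\|\le\tfrac12\,\E\|w_k-w^*\|,\qquad k=0,1,\dots.
\end{equation}
The resulting number of component gradients and products needed for accuracy $\epsilon$ is
\begin{equation}\label{oldwork}
\bO\big((n+\bar r\,\sigma^2/\mu^2)\log(1/\epsilon)\big),\qquad \bar r=\max_kr_k.
\end{equation}

\subsection*{Notation and Nomenclature}

Eigenvalues are listed in increasing order, and $\lambda_i=0$ for $i\le0$. We write $\|x\|_H^2=x^THx$, and $\bO(\cdot)$ hides only absolute constants. For $H\succeq\mu I$ let
\[
\rho_\mu(H)=\min_{j\ge0}\Big\{j+\sqrt{\lambda_{d-j}(H)/\mu}\Big\},
\]
so that $\rho_*=\rho_\mu(\nabla^2F(w^*))$. We have $1\le\rho_\mu(H)\le\min\{d,\sqrt{\lambda_d(H)/\mu}\}$ and, by Weyl's inequality,
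\begin{equation}\label{weyl}
\mu I\preceq H'\preceq H+\delta I\quad\Longrightarrow\quad\rho_\mu(H')\le\rho_\mu(H)+\sqrt{\delta/\mu}\qquad(\delta\ge0).
\end{equation}
We call the new method SSN-RCG, for subsampled Newton with recycled CG.

\subsection*{Discussion}

It does not suffice to give each CG step its own small sample. CG multiplies essentially new directions at each step, so the errors in its products are not averaged. We therefore separate two tasks. An accelerated proximal point iteration of length $K$ averages the noise. Its subproblems involve the Hessian shifted by a multiple of $\mu K^2$, and at that scale the noise of a small sample is harmless. These subproblems are solved by a CG method that never discards a direction. We show that it pays for each outlying eigenvalue at most twice in total, rather than once per subproblem.

\section{Implementation of the Algorithm}\label{sec:alg}

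We first describe a solver for $Hx=b$, where $H$ is the average of symmetric matrices $H_1,\dots,H_n$ and
\begin{equation}\label{linass}
H\succeq\mu I,\qquad\Big\|\frac1n\sum_{i=1}^n(H_i-H)^2\Big\|\le\sigma^2.
\end{equation}
For a sample $\cT$ of indices, $H_\cT$ is the corresponding average. Fix a batch size $B\ge1$. A \emph{sampled product} $\mv(v)$ returns $H_\cT v$ for a fresh sample of $B$ independent uniform indices. Conditionally on the past,
\begin{equation}\label{noise}
\E[\mv(v)]=Hv,\qquad\E\|\mv(v)-Hv\|^2\le\frac{\sigma^2}{B}\|v\|^2.
\end{equation}
The solver runs a sequence of trials. A trial has a length $K$ and uses the step size
\[
\eta=\frac{c}{\mu K^2},\qquad c=2^{16}.
\]

\subsection{A Conjugate Gradient Method with Memory}

The procedure RCG$(f)$ approximately solves $(I+\eta H)u=f$. It stores orthonormal vectors $V=[v_1,\dots,v_m]$ and a record $R=[h_1,\dots,h_m]$ of their approximate products with $H$. The memory is empty at the start of a trial and is kept from one call to the next.
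\begin{enumerate}
\item If $I+\eta V^TR$ is not positive definite, abort the trial. Otherwise set
\[
\omega=(I+\eta V^TR)^{-1}V^Tf,\qquad u=V\omega,\qquad s=f-u-\eta R\omega.
\]
(If $m=0$, then $u=0$ and $s=f$.)
\item If $\|s\|\le\frac12\|u\|$, return $u$.
\item If $m=3K$, abort the trial. Otherwise append
\[
v_{m+1}=s/\|s\|,\qquad h_{m+1}=VR^Tv_{m+1}+(I-VV^T)\,\mv(v_{m+1})
\]
to the memory and go to step 1.
\end{enumerate}
Since $V^Ts=0$, the columns of $V$ remain orthonormal. The formula for $h_{m+1}$ keeps $V^TR$ symmetric, in the manner of Powell's symmetric update \cite{powell}. With exact products and one right-hand side, the vectors $u$ are the CG iterates. Reusing the search space for later right-hand sides is a classical device \cite{saad,erhel}.

\subsection{An Accelerated Stochastic Iteration}

Let $a_t=\eta t/2$ and $S_t=a_1+\dots+a_t=\eta t(t+1)/4$. A trial starts from $y_0=z_0=0$ and computes, for $t=1,\dots,K$,
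\begin{equation}\label{iter}
\begin{aligned}
x_t&=(S_{t-1}y_{t-1}+a_tz_{t-1})/S_t, &\qquad u_t&=\mathrm{RCG}\big(\eta(b-\mv(x_t))\big),\\
y_t&=x_t+u_t, & z_t&=z_{t-1}-a_t(\mv(y_t)-b).
\end{aligned}
\end{equation}
Its output is $\bar y=\sum_{t=1}^Ka_ty_t/S_K$. This is the scheme of Monteiro and Svaiter \cite{ms} with sampled products, followed by averaging in the spirit of Polyak and Juditsky \cite{pj}. In the deterministic setting, its subproblems have been solved by Krylov methods \cite{carmon} and with a learned Hessian model \cite{jm}.

The routine \textsc{Solve} has an integer parameter $T\ge1$ and starts with $K=\lceil T/B\rceil$. After a trial that is not aborted, it draws a fresh sample $\cT$ of size $KB$, or takes $\cT=\{1,\dots,n\}$ if $KB\ge n$. It accepts the trial and returns $p=\bar y$ if
\begin{equation}\label{test}
\|H_\cT p-b\|\le\frac{\mu}{256}\|p\|.
\end{equation}
If the trial is aborted or the test fails, it doubles $K$ and starts a new trial.

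A trial and its test use at most $6KB$ component products. If a Cholesky factor of $I+\eta V^TR$ is updated as the memory grows, the remaining linear algebra costs $\bO(K^2d)$ operations.

\subsection{The Newton Iteration}

Let $\Omega\subseteq\R^d$ be a closed convex set, possibly $\R^d$, and let $P_\Omega$ be the projection onto it. The SSN-RCG method obtains $p_k$ by applying \textsc{Solve} to
\begin{equation}\label{newton}
H_i=\nabla^2F_i(w_k)+\tfrac{\mu}{16}I,\qquad b=-\nabla F(w_k),
\end{equation}
and sets $w_{k+1}=P_\Omega(w_k+p_k)$. By \eqref{test}, the step is an inexact solution of a slightly regularized subsampled Newton system. The method needs $\mu$, but no other information about the spectrum.

\section{Analysis}\label{sec:analysis}

The analysis rests on the following property of CG with memory. It holds for arbitrary right-hand sides and does not involve the largest eigenvalue.

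\begin{lem}\label{lem:count}
Let $G\succeq\frac{15}{16}I$ be symmetric, with at most $j$ eigenvalues larger than $\frac{19}{16}$. Consider a run of at most $K$ calls of RCG, the last possibly unfinished, in which all stored vectors satisfy $v_i+\eta h_i=Gv_i$. Then the test in step 2 fails at most $K+2j$ times.
\end{lem}

\begin{proof}
In step 1 we have $s=f-Gu$. In this proof, let $u_i$ and $s_i$ denote the values of $u$ and $s$ at the $i$th failure. The $s_i$ are nonzero and mutually orthogonal, and $u_i\in\operatorname{span}\{s_1,\dots,s_{i-1}\}$. Call $i$ \emph{repeated} if there is an $(i+1)$st failure and it occurs in the same call. At most $K$ indices are not repeated.

For repeated $i$, put $q_i=u_{i+1}-u_i$. Then
\begin{equation}\label{qi}
q_i\in\operatorname{span}\{s_1,\dots,s_i\},\qquad Gq_i=s_i-s_{i+1}\ne0.
\end{equation}
Let $\tau=v_i^Tq_i=v_i^Tu_{i+1}$. By \eqref{qi}, $\tau\|s_i\|=q_i^TGq_i\ge\frac{15}{16}\|q_i\|^2\ge\frac{15}{16}\tau^2$. Hence $\tau>0$ and $\beta:=\|s_i\|/\tau\ge\frac{15}{16}$. Failure $i+1$ gives $\|s_{i+1}\|>\frac12\|u_{i+1}\|\ge\tau/2$. Therefore
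\[
\frac{q_i^TG^2q_i}{q_i^TGq_i}=\frac{\|s_i\|^2+\|s_{i+1}\|^2}{\tau\|s_i\|}>\beta+\frac1{4\beta}\ge\frac{15}{16}+\frac4{15}>\frac{19}{16}.
\]
If $i$ and $l\ge i+2$ are both repeated, \eqref{qi} gives $q_i^TGq_l=0$ and $q_i^TG^2q_l=0$. So the vectors $q_i$ with repeated indices of one parity are linearly independent, and $G^2-\frac{19}{16}G$ is positive definite on their span. This matrix has at most $j$ positive eigenvalues. Hence at most $2j$ indices are repeated.
\end{proof}

Next we show that a run with sampled products is an exact run on a nearby symmetric matrix. Backward error arguments of this kind are standard for inexact Krylov methods \cite{ss}.

\begin{lem}\label{lem:backward}
Suppose that $m$ vectors have been stored, and let $\chi_i=\mv(v_i)-Hv_i$ be the errors made in step 3. There is a symmetric $\Delta$ such that $h_i=(H+\Delta)v_i$ for $i\le m$ and $\|\Delta\|^2\le2\sum_{i=1}^m\|\chi_i\|^2$.
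\end{lem}

\begin{proof}
Complete the stored vectors to an orthonormal basis $v_1,\dots,v_d$. Define $v_l^T\Delta v_i=v_i^T\Delta v_l=v_l^T\chi_i$ for $i\le m$ and $l\ge i$, and let the other entries be zero. The stated bound holds even for the Frobenius norm. Let $i\le m$. For $l\ge i$, step 3 gives $v_l^Th_i=v_l^T\mv(v_i)=v_l^T(H+\Delta)v_i$. For $l<i$ it gives $v_l^Th_i=v_i^Th_l$, which equals $v_i^T(H+\Delta)v_l$ by the previous case.
\end{proof}

\begin{lem}\label{lem:trial}
Suppose that \eqref{linass} holds and that
\begin{equation}\label{large}
K\ge c\,\rho_\mu(H),\qquad KB\ge5c^2\sigma^2/\mu^2.
\end{equation}
Then a trial of length $K$ is accepted with probability at least $15/16$.
\end{lem}

\begin{proof}
Let $x^*=H^{-1}b$ and $D=\|x^*\|$. If $b=0$, all iterates vanish and the trial is accepted, so assume $D>0$. Since $K\ge c$, for $t\le K$ we have
\begin{equation}\label{weights}
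a_t^2\le\eta S_t,\qquad\mu a_t\le1,\qquad\mu S_t\le c/2,\qquad\mu S_K\ge c/4.
\end{equation}

\emph{Step 1: the calls of RCG.} Let $\cG_t$ be the event that the trial reaches the $t$th call and that $2\eta^2\sum_i\|\chi_i\|^2\le2^{-8}$, where the sum is over the vectors stored when this call returns or aborts. Let $\cG_0$ be the sure event. These events decrease with $t$.

On $\cG_t$, Lemma~\ref{lem:backward} provides $\Delta$ with $\eta\|\Delta\|\le\frac1{16}$. Put $G=I+\eta(H+\Delta)$, and let $j$ attain the minimum in $\rho=\rho_\mu(H)$. Then $j\le K$ and $\eta\lambda_{d-j}(H)\le c\rho^2/K^2\le\frac18$, so $G$ satisfies the hypotheses of Lemma~\ref{lem:count}. That lemma is deterministic, so it does not matter that $G$ depends on the run. There is no abort in step 1, because $I+\eta V^TR=V^TGV\succ0$. There is none in step 3, because that would require $3K+1>K+2j$ failures. Hence on $\cG_t$ the first $t$ calls all return.

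Consequently $\cG_K$ holds unless $2\eta^2\sum_i\|\chi_i\|^2$, summed over the whole trial, exceeds $2^{-8}$. At most $3K$ unit vectors are stored. By \eqref{noise}, \eqref{large} and Markov's inequality,
\begin{equation}\label{pgood}
1-\Prob(\cG_K)\le2^9\eta^2\cdot\frac{3K\sigma^2}{B}\le\frac{1536}{5K^2}<10^{-3}.
\end{equation}

\emph{Step 2: a potential function.} Write $g_t=Hy_t-b$, $\zeta_t=\mv(x_t)-Hx_t$ and $\xi_t=\mv(y_t)-Hy_t$, and define
\[
\Phi_t=S_t\|y_t-x^*\|_H^2+\|z_t-x^*\|^2,\qquad
\Psi_t=S_t\|y_t-x^*\|_H^2+\|z_{t-1}-a_tg_t-x^*\|^2.
\]
The convex function $\|y-x^*\|_H^2$ has gradient $2g_t$ at $y_t$ and vanishes at $x^*$. Thus
\begin{align*}
S_t\|y_t-x^*\|_H^2-S_{t-1}\|y_{t-1}-x^*\|_H^2
&\le2g_t^T\big(S_{t-1}(y_t-y_{t-1})+a_t(y_t-x^*)\big)\\
&=2S_tg_t^Tu_t+2a_tg_t^T(z_{t-1}-x^*).
\end{align*}
Expanding the second term of $\Psi_t$ and using $a_t^2\le\eta S_t$, we obtain
\begin{equation}\label{potential}
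\Psi_t-\Phi_{t-1}\le2S_tg_t^Tu_t+a_t^2\|g_t\|^2\le\frac{S_t}{\eta}\big(\|u_t+\eta g_t\|^2-\|u_t\|^2\big).
\end{equation}
The $t$th call has right-hand side $f=\eta(b-Hx_t-\zeta_t)$. On $\cG_t$ we therefore have
\[
u_t+\eta g_t=(Gu_t-f)-\eta\Delta u_t-\eta\zeta_t,
\]
and this vector has norm at most $\frac9{16}\|u_t\|+\eta\|\zeta_t\|$. Since $(\frac9{16})^2+\frac23<1$, the Cauchy--Schwarz inequality bounds its squared norm by $\|u_t\|^2+\frac32\eta^2\|\zeta_t\|^2$. Hence
\begin{equation}\label{psi}
\Psi_t\le\Phi_{t-1}+\tfrac32\eta S_t\|\zeta_t\|^2\qquad\text{on }\cG_t.
\end{equation}

\emph{Step 3: the noise.} By convexity and $\mu a_t\le1$, we have $\mu S_t\|x_t-x^*\|^2\le\Phi_{t-1}$. Also $\mu S_t\|y_t-x^*\|^2\le\Psi_t$. With \eqref{weights}, these give
\begin{equation}\label{sizes}
\mu S_t\|x_t\|^2\le cD^2+2\Phi_{t-1},\qquad\mu S_t\|y_t\|^2\le cD^2+2\Psi_t.
\end{equation}
Let $\phi_t=\E[\Phi_t\one_{\cG_t}]$, $\psi_t=\E[\Psi_t\one_{\cG_t}]$ and $\nu_t=a_t^2\,\E[\|\xi_t\|^2\one_{\cG_t}]$. By \eqref{large}, $\theta:=\eta\sigma^2/(\mu B)\le1/(5cK)$.

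The event $\cG_{t-1}\supseteq\cG_t$ and the point $x_t$ are determined before $\zeta_t$ is drawn. Likewise $\cG_t$ and $y_t$ are determined before $\xi_t$ is drawn, and $z_t=z_{t-1}-a_tg_t-a_t\xi_t$. So \eqref{noise}, \eqref{psi} and \eqref{sizes} yield
\[
\psi_t\le\phi_{t-1}+\tfrac32\theta(cD^2+2\phi_{t-1}),\qquad
\phi_t=\psi_t+\nu_t,\qquad
\nu_t\le\theta(cD^2+2\psi_t).
\]
We claim that $\phi_t\le(1+t/K)D^2$. This holds for $t=0$. If it holds for $t-1$, then $c\ge4$ gives first $\psi_t\le\phi_{t-1}+\frac3{5K}D^2\le2D^2$ and then $\nu_t\le\frac2{5K}D^2$, which proves it for $t$. In particular,
\begin{equation}\label{bounded}
\phi_K\le2D^2,\qquad\sum_{t=1}^K\nu_t\le\tfrac25D^2.
\end{equation}

\emph{Step 4: the residual.} Summing the updates of $z_t$ gives, on $\cG_K$,
\[
S_K(H\bar y-b)=-x^*-(z_K-x^*)-\sum_{t=1}^Ka_t\xi_t\one_{\cG_t}.
\]
The terms of the last sum are martingale differences, so its second moment is $\sum_t\nu_t$. By \eqref{weights} and \eqref{bounded},
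\[
\big(\E[\|H\bar y-b\|^2\one_{\cG_K}]\big)^{1/2}\le\frac{4\mu}{c}\Big(1+\sqrt2+\sqrt{2/5}\Big)D\le\frac{13\mu D}{c}.
\]
By Markov's inequality and \eqref{pgood}, the trial ends with $\|H\bar y-b\|\le\mu D/1024$, except with probability at most $(13/64)^2+10^{-3}$. In that case $\|\bar y-x^*\|\le D/1024$, so $D\le2\|\bar y\|$ and $\|H\bar y-b\|\le\mu\|\bar y\|/512$.

The test sample is independent of $\bar y$. Hence $\|(H_\cT-H)\bar y\|>\mu\|\bar y\|/512$ has probability at most $2^{18}\sigma^2/(\mu^2KB)<10^{-3}$. Outside these exceptional events \eqref{test} holds, and their total probability is less than $1/16$.
\end{proof}

\begin{lem}\label{lem:cost}
Suppose that \eqref{linass} holds, and let $\bar K=\rho_\mu(H)+(T+\sigma^2/\mu^2)/B$. Then \textsc{Solve} terminates almost surely. In expectation it uses $\bO(\bar KB)$ component products, grouped in $\bO(\bar K)$ batches, and $\bO(\bar K^2d)$ operations of other linear algebra.
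\end{lem}

\begin{proof}
The first length $K'$ in the doubling sequence that satisfies \eqref{large} is $\bO(\bar K)$, and the earlier lengths sum to less than $K'$. By Lemma~\ref{lem:trial}, the length $2^iK'$ is reached with probability at most $16^{-i}$. The claims follow since $\sum_i4^i16^{-i}<\infty$.
\end{proof}

\subsection*{Assumptions}

We return to problem \eqref{problem}. The set $\Omega$ contains $w_0$ and $w^*$, and each $F_i$ is twice continuously differentiable.
\begin{enumerate}
\item[A.1] {\bf(Convexity)} $\nabla^2F_i(w)\succeq0$ for all $i$, and $\nabla^2F(w)\succeq\mu I$, for $w\in\Omega$.
\item[A.2] {\bf(Lipschitz Hessian)} $\|\nabla^2F(w)-\nabla^2F(w')\|\le M\|w-w'\|$ for $w,w'\in\Omega$.
\item[A.3] {\bf(Hessian Variance)} $\|\frac1n\sum_i(\nabla^2F_i(w)-\nabla^2F(w))^2\|\le\sigma^2$ for $w\in\Omega$.
\item[A.4] {\bf(Moments of the Iterates)} $\E\|w_k-w^*\|^2\le\gamma(\E\|w_k-w^*\|)^2$ for all $k$.
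\end{enumerate}
Assumptions A.2 and A.3 are those of \cite{source}. Assumption A.1 is weaker than its counterpart there, since the components need not be strongly convex and no upper bound $L$ is imposed. Assumption A.4 is used only in case (iii) below, which is included for direct comparison.

We can now state the main theorem. The symbol $\E_k$ denotes expectation conditional on $w_k$.

\begin{thm}\label{thm:main}
Suppose that A.1--A.3 hold. Let $\{w_k\}$ be generated by SSN-RCG with any $B\ge1$ and
\[
T\ge\min\{n,\;2^{17}\sigma^2/\mu^2\}.
\]
Then
\begin{equation}\label{onestep}
\big(\E_k\|w_{k+1}-w^*\|^2\big)^{1/2}\le\frac{3M}{5\mu}\|w_k-w^*\|^2+\frac15\|w_k-w^*\|.
\end{equation}
Suppose also that one of the following holds:
\begin{enumerate}
\item[(i)] $T\ge n$ and $\|w_0-w^*\|\le\frac{\mu}{2M}$;
\item[(ii)] $\|w_0-w^*\|\le\frac{\mu}{4M}$, and $\Omega$ is the ball of radius $\frac{\mu}{4M}$ about $w_0$;
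\item[(iii)] A.4 holds and $\|w_0-w^*\|\le\min\{\frac{\mu}{2M},\frac{\mu}{2\gamma M}\}$.
\end{enumerate}
Then \eqref{halving} holds, and in case (i) the error is halved at every iteration almost surely. The expected number of component Hessian-vector products per iteration is
\[
\bO\big(T+\sigma^2/\mu^2+B\rho_*\big).
\]
For $B=1$ and the smallest admissible $T$, this is $\bO(\sigma^2/\mu^2+\rho_*)$.
\end{thm}

\begin{proof}
Let $e_k=w_k-w^*$, and let $p^N=-\nabla^2F(w_k)^{-1}\nabla F(w_k)$ be the Newton step. Since $P_\Omega$ is nonexpansive and fixes $w^*$,
\[
\|e_{k+1}\|\le\underbrace{\|e_k+p^N\|}_{\text{Term 1}}+\underbrace{\|p_k-p^N\|}_{\text{Term 2}}.
\]
For Term 1, write $\nabla F(w_k)=\int_0^1\nabla^2F(w^*+te_k)e_k\,dt$. Assumptions A.1 and A.2 then give
\begin{equation}\label{term1}
\|e_k+p^N\|\le\frac{M}{2\mu}\|e_k\|^2,\qquad\text{and so}\qquad\|p^N\|\le\|e_k\|+\frac{M}{2\mu}\|e_k\|^2.
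\end{equation}

For Term 2, let $H$ and $b$ be given by \eqref{newton}, and put $x^*=H^{-1}b$. Then \eqref{linass} holds. Diagonalizing $\nabla^2F(w_k)$ shows that $\|x^*\|\le\|p^N\|$ and $\|x^*-p^N\|\le\frac1{17}\|p^N\|$. Let $\cT$ be the test sample of the accepted trial. We have $H_\cT\succeq\frac\mu{16}I$ and
\[
H_\cT(p_k-x^*)=(H_\cT p_k-b)-(H_\cT-H)x^*.
\]
With $Y=\frac{16}{\mu}\|(H_\cT-H)x^*\|$, the test \eqref{test} gives $\|p_k-x^*\|\le\frac1{16}\|p_k\|+Y$. Hence
\[
\|p_k-x^*\|\le\tfrac1{15}\|x^*\|+\tfrac{16}{15}Y.
\]
If $T\ge n$, then $Y=0$. Otherwise we must allow for the fact that acceptance biases $\cT$. Suppose that the test samples $\cT_0,\cT_1,\dots$ of all possible trials are drawn in advance. Each $\cT_i$ either is the whole index set or has size at least $2^iT$, and $\cT$ is one of them. Therefore
\[
\E_kY^2\le\frac{256}{\mu^2}\sum_{i\ge0}\E_k\|(H_{\cT_i}-H)x^*\|^2\le\frac{512\,\sigma^2}{\mu^2T}\|x^*\|^2\le\frac{\|x^*\|^2}{256}.
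\]
It follows that
\begin{equation}\label{term2}
\big(\E_k\|p_k-p^N\|^2\big)^{1/2}\le\big(\tfrac2{15}+\tfrac1{17}\big)\|p^N\|\le\tfrac15\|p^N\|.
\end{equation}
Combining \eqref{term1} and \eqref{term2} proves \eqref{onestep}. If $T\ge n$, both \eqref{term2} and \eqref{onestep} hold almost surely, without the expectation.

The right-hand side of \eqref{onestep} is at most $\frac12\|e_k\|$ whenever $\|e_k\|\le\frac\mu{2M}$. This condition holds for all $k$ by induction in case (i), and because $w_k,w^*\in\Omega$ in case (ii). In case (iii), \eqref{onestep} and A.4 give
\[
\E\|e_{k+1}\|\le\Big(\frac{3\gamma M}{5\mu}\E\|e_k\|+\frac15\Big)\E\|e_k\|,
\]
and \eqref{halving} follows by induction.

Finally, A.2 and \eqref{weyl} give $\rho_\mu(H)\le\rho_*+(\frac1{16}+M\|e_k\|/\mu)^{1/2}$. In all three cases $\E\|e_k\|\le\frac\mu{2M}$, so $(\E\rho_\mu(H)^2)^{1/2}\le\rho_*+1\le2\rho_*$. Lemma~\ref{lem:cost} now gives the bound on the cost.
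\end{proof}

The gradient already costs $n$ component evaluations, so the choice $T=n$ does not change the order of the total work. With this choice the method needs neither a projection nor the values of $\sigma$ and $M$, and Assumption A.4 is not required. Case (i) gives the following replacement for \eqref{oldwork}.

\begin{cor}\label{cor:work}
Suppose that A.1--A.3 hold and $\|w_0-w^*\|\le\frac\mu{2M}$, and let $0<\epsilon\le\frac12$. With $T=n$ and $B=1$, SSN-RCG almost surely reduces the error by the factor $\epsilon$ in $\lceil\log_2(1/\epsilon)\rceil$ iterations. The expected number of component gradients and Hessian-vector products is
\[
\bO\big((n+\sigma^2/\mu^2+\rho_*)\log(1/\epsilon)\big).
\]
\end{cor}

The analysis in \cite{source} is intended for samples smaller than the data set, so that $\sigma^2/\mu^2\le n$. In that regime one halving now costs $\bO(n+\rho_*)$, and $\rho_*\le\min\{d,\sqrt\kappa\}$. For comparison, accelerated variance reduction costs $\bO(n+\sqrt{n\kappa})$ per constant-factor reduction \cite{katyusha}.

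The batch size controls the other costs. If $\rho_*$ and $\sigma$ are known up to constant factors, one can take $B$ of order $\lceil(T+\sigma^2/\mu^2)/\rho_*\rceil$. The number of products keeps its order. By Lemma~\ref{lem:cost} they now form only $\bO(\rho_*)$ sequential batches, and the other linear algebra costs $\bO(\rho_*^2d)$ operations per iteration, as it would for CG with full reorthogonalization.

When $\sigma^2/\mu^2>n$, the solver can be used inside a second accelerated loop, as in Catalyst \cite{catalyst}. The first term in the next bound is the communication complexity found by Lin et al.\ \cite{lhyz} under a variance condition like A.3. The second term shows that the $n$ largest eigenvalues do not affect the order of the cost.

\begin{cor}\label{cor:large}
Suppose that A.1--A.3 hold, $\|w_0-w^*\|\le\frac\mu{2M}$ and $\sigma^2/\mu^2\ge n$. Then the error can be halved at every iteration, almost surely, with an expected number of component gradients and products of order
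\[
n^{3/4}\sqrt{\sigma/\mu}+\sqrt{\lambda_{d-n}(\nabla^2F(w^*))/\mu}.
\]
\end{cor}

\begin{proof}
Let $\bar\mu=\sigma/\sqrt n\ge\mu$, $H=\nabla^2F(w_k)$ and $b=-\nabla F(w_k)$. Run \eqref{iter} with exact products, $\eta=1/\bar\mu$ and $K=\lceil10\sqrt{\bar\mu/\mu}\,\rceil$. Instead of calling RCG, compute $u_t$ by applying \textsc{Solve} to $(H+\bar\mu I)u=b-Hx_t$, with $\bar\mu$ in place of $\mu$, $T=n$ and $B=1$. Set $p_k=y_K$.

The test \eqref{test} is exact here and gives $\|u_t+\eta g_t\|\le\|u_t\|$. Since $\Phi_t=\Psi_t$, \eqref{potential} yields $\Phi_K\le\Phi_0=\|p^N\|^2$. As $\mu S_K\ge25$, we get $\|p_k-p^N\|\le\frac15\|p^N\|$, and the error is halved as in case (i).

By Lemma~\ref{lem:cost}, with $j=n$ in the definition of $\rho_{\bar\mu}$, each of the $K$ steps has expected cost $\bO(n+\sqrt{\lambda_{d-n}(H)/\bar\mu})$. It remains to multiply by $K$ and use $\lambda_{d-n}(H)\le\lambda_{d-n}(\nabla^2F(w^*))+\mu$.
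\end{proof}

\subsection*{Comparison with SSN-CG}

The count $r_k$ in \eqref{oldrule} depends on a random matrix, while $\rho_*$ depends on the true Hessian. The next result shows that subsampling cannot hide most of the outlying eigenvalues.

\begin{prop}\label{prop:compare}
Suppose that $\mu_0I\preceq\nabla^2F_i(w)\preceq LI$ for all $i$, and that A.3 holds at $w$. Let $A$ be the average of $T\ge64\sigma^2/\mu_0^2$ uniformly sampled component Hessians at $w$, and let $r$ be given by \eqref{oldrule}. Then $\rho_\lambda(\nabla^2F(w))\le2\,\E[r]$, where $\lambda=\lambda_1(\nabla^2F(w))$.
\end{prop}

\begin{proof}
Put $Z=A-\nabla^2F(w)$. For each fixed unit vector $v$ we have $\E\|Zv\|^2\le\sigma^2/T\le\lambda^2/64$. Taking $v$ to be an eigenvector for $\lambda$ shows that $\lambda_1(A)\le\frac32\lambda$ with probability at least $15/16$. By \eqref{oldrule}, at most $r-1$ eigenvalues of $A$ exceed $\frac97\lambda_1(A)$. On the event just described, at most $r-1$ of them therefore exceed $2\lambda$.

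Let the $j$ columns of $U$ be orthonormal eigenvectors for all the eigenvalues of $\nabla^2F(w)$ above $3\lambda$. Let $J$ be the number of eigenvalues of $U^TZU$ below $-\lambda$. Then $\E J\le\E\|ZU\|_F^2/\lambda^2\le j/64$. By the min-max principle, $A$ has at least $j-J$ eigenvalues above $2\lambda$. Hence $\E[r]-1\ge\frac{15}{16}j-\frac1{64}j\ge j/2$, and $\rho_\lambda(\nabla^2F(w))\le j+\sqrt3\le2\,\E[r]$.
\end{proof}

To apply this, consider any problem that satisfies the hypotheses of \cite[Theorem 5.1]{source} with constant $\mu_0$. Let $\Omega$ be the ball of radius $\mu_0/(2M)$ about $w_0$, and let $\mu\ge\mu_0$ be the best constant in A.1 on $\Omega$. By A.2, $\lambda_1(\nabla^2F(w))\le2\mu$ on $\Omega$. Proposition~\ref{prop:compare} and \eqref{weyl} then give $\rho_*\le2\sqrt2\,\E[r]+1\le4\,\E[r]$ at every $w\in\Omega$. Thus, where SSN-CG spends $T\cdot\E[r]$ products, the bound \eqref{headline} is $\bO(T+\E[r])$.

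\subsection*{A Lower Bound}

Fix $\mu>0$, $\sigma\ge0$ and an envelope $\Lambda=\operatorname{diag}(\Lambda_1,\dots,\Lambda_d)$ with $10\mu\le\Lambda_1\le\dots\le\Lambda_d$. Let $n$ be any multiple of $n_0=1+\lfloor\sigma^2/(81\mu^2)\rfloor$. Let $\mathcal C$ be the class of problems \eqref{problem} with quadratic components that satisfy $\nabla^2F_i\succeq\mu I$, Assumption A.3, and $\lambda_l(\nabla^2F)\le\Lambda_l$ for all $l$. By \eqref{onestep} with $M=0$ and Lemma~\ref{lem:cost}, SSN-RCG halves the expected error on $\mathcal C$ with $\bO(\sigma^2/\mu^2+\rho_\mu(\Lambda))$ products. No method does better, even if it chooses the indices adaptively.

\begin{thm}\label{thm:lower}
Consider a randomized method that receives $w_0$ and $\nabla F(w_0)$, requests products $\nabla^2F_i\,v$ for pairs $(i,v)$ of its choice, and returns $w_1$. Suppose that for every problem in $\mathcal C$ and every $w_0$ it uses at most $N$ products in expectation and achieves $\E\|w_1-w^*\|\le\frac12\|w_0-w^*\|$. Then, for an absolute constant $c_0>0$,
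\[
N\ge c_0\big(\sigma^2/\mu^2+\rho_\mu(\Lambda)\big).
\]
If the method is SSN-CG with a unit step, a fixed sample size, and any stopping rule based on the quantities it computes, then
\[
N\ge c_0\,(1+\sigma^2/\mu^2)\,\rho_\mu(\Lambda).
\]
\end{thm}

The product in \eqref{oldwork} is therefore a property of SSN-CG itself, and a sharper analysis of that method could not remove it. When $\sigma^2/\mu^2$ and $\rho_\mu(\Lambda)$ are comparable, its worst-case cost is at least of the order of the square of the optimal cost.

\section{Final Remarks}\label{sec:final}

We have shown that a subsampled Newton iteration can keep the insensitivity of CG to large outlying eigenvalues while paying for the Hessian sample only once. The number of component Hessian-vector products needed to halve the error is of order $\sigma^2/\mu^2+\rho_*$, and this order is optimal given the variance and an upper envelope of the spectrum.

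These results have several limits. They assume exact arithmetic, the constants are far larger than those of \cite{source}, and we have run no experiments. The optimality concerns products and not arithmetic. The solver stores its search directions, and the $\bO(\rho_*^2d)$ cost of using them can outweigh the savings when products cost $\bO(d)$ and $\rho_*$ is much larger than $\sigma^2/\mu^2$. The lower bound places no restriction on $L$, so it does not rule out better bounds when $\kappa$ is much smaller than $\sigma^2/\mu^2$. Finally, like the rule \eqref{oldrule}, the quantity $\rho_*$ gives no credit for tight clusters among the large eigenvalues. We do not know whether an additive bound holds for a measure that does.

\appendix
\section{Proof of the Lower Bound}\label{app:lower}

\subsection*{The Variance Term}

Let $w_0=0$ and $\nabla F(0)=-\mu e$ for a unit vector $e$. Split the indices into $n_0$ equal blocks. In the \emph{null} problem all Hessians equal $\mu I$, and $w^*=e$. In an \emph{alternative} problem the Hessians in one block are changed to $(1+9n_0)\mu I$. Then $\nabla^2F=10\mu I$, $w^*=e/10$, and the variance is $81\mu^2(n_0-1)\le\sigma^2$. All these problems lie in $\mathcal C$.

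On the null problem, some block is queried with probability at most $N/n_0$. Also $\|w_1-e\|<0.7$ with probability at least $2/7$, by Markov's inequality. On the alternative problem for that block, the run is the same unless the block is queried. There, consequently, $\|w_1-e/10\|>0.2$ with probability at least $2/7-N/n_0$. Since $\E\|w_1-e/10\|\le1/20$, this probability is at most $1/4$. Hence
\begin{equation}\label{lowvar}
N\ge\frac{n_0}{28}\ge\frac1{28}\max\Big\{1,\frac{\sigma^2}{81\mu^2}\Big\}.
\end{equation}

\subsection*{The Spectral Term}

We follow the Wishart argument of Braverman et al.\ \cite{bhsw}, with a reduction that avoids logarithmic losses. Let $m$ be even and $W=XX^T$, where $X$ is $m\times m$ with independent $N(0,1/m)$ entries. We use two published facts.
\begin{enumerate}
\item[(W1)] As $m\to\infty$, $\Prob(m^2\lambda_1(W)>x)\to e^{-x/2-\sqrt x}$ for each $x>0$, and $\Prob(\|W\|>5)\to0$. See \cite{edelman} and \cite[Section 3]{bhsw}.
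\item[(W2)] Suppose that a deterministic algorithm requests $m/2$ adaptively chosen products with $W$. Then $\lambda_1(W)\le\lambda_1(\widetilde W)$ for a matrix $\widetilde W$ that is independent of the queries and answers and is distributed as $\widetilde X\widetilde X^T$, where $\widetilde X$ is $\frac m2\times\frac m2$ with independent $N(0,1/m)$ entries \cite[Section 3]{bhsw}.
\end{enumerate}

\begin{lem}\label{lem:wishart}
There are absolute constants $\delta>0$ and $m_0$ with the following property. Let $m\ge m_0$ be even, and let $g\sim N(0,I_m)$ be independent of $W$. If a randomized algorithm knows $g$, requests at most $m/2$ products with $W$, and returns $\hat x$, then $\|\hat x-W^{-1}g\|>\frac12\|W^{-1}g\|$ with probability at least $\delta$.
\end{lem}

\begin{proof}
Let $Y=\|W^{-1}g\|/m^2$. Then
\[
Y^2\le\frac1{m^2\lambda_1(W)}\cdot\frac{g^TW^{-1}g}{m^2}.
\]
The reciprocal of $(W^{-1})_{11}$ is the squared distance from the first row of $X$ to the span of the other rows. By rotation invariance, the second factor is therefore distributed as $\|g\|^2/m$ divided by an independent chi-square variable with one degree of freedom. With (W1), this gives an absolute constant $C$ such that $\Prob(Y\le C)\ge3/4$ for large $m$.

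Let $\pi$ be the probability in the statement. We may assume that $\pi\le1/4$. Then $\mathcal E=\{\|\hat x\|\le2Cm^2\}$ has probability at least $1/2$. Apply (W2) conditionally on $g$ and on the internal randomness of the algorithm, padding the queries if necessary. It shows that $\mathcal E$ is independent of $\mathcal E'=\{m^2\lambda_1(\widetilde W)\le x\}$. By (W1), $\Prob(\mathcal E')\to1-e^{-x/4-\sqrt{x/2}}$. So $\Prob(\mathcal E\cap\mathcal E')\ge\sqrt x/4$ for each sufficiently small fixed $x$ and all large $m$.

Let $v$ be a unit eigenvector for $\lambda_1(W)$. If $\mathcal E\cap\mathcal E'$ occurs and the algorithm succeeds, then $|g^Tv|/x\le Y\le4C$. Since $g^Tv$ is standard normal, this has probability at most $4Cx$. Thus $\pi\ge\sqrt x/4-4Cx$, which is positive for a small absolute constant $x$.
\end{proof}

By (W1), there is an absolute constant $\alpha\in(0,1)$ such that, for large $m$, the event
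\[
\mathcal W=\{m^2\lambda_1(W)\ge\alpha,\ \|W\|\le5\}
\]
has probability at least $1-\delta/4$. Write $\rho=\rho_\mu(\Lambda)$, and let $m$ be the largest even integer not exceeding $\rho\sqrt{\alpha/20}$. By \eqref{lowvar} we may assume that $\rho$, and hence $m$, exceeds any given absolute constant. We have $m\le\rho/2\le d/2$. Taking $j=m$ in the definition of $\rho$ gives $\Lambda_{d-m}\ge\mu\rho^2/4\ge5\mu m^2/\alpha$.

Let all components equal the quadratic with gradient
\[
\nabla F(w)=Hw-\frac{\mu m^2}{\alpha}\begin{pmatrix}0\\ g\end{pmatrix},\qquad
H=\begin{pmatrix}\mu I_{d-m}&0\\0&(\mu m^2/\alpha)W\end{pmatrix}.
\]
Its minimizer is $w^*=(0,W^{-1}g)$, and on $\mathcal W$ the problem belongs to $\mathcal C$. A gradient or a component product can be computed from one product with $W$.

Fix an integer $J$ with $2^{1-J}\le\delta/4$, and apply the method $J$ times in succession, starting from zero. On $\mathcal W$, the final error exceeds $\frac12\|w^*\|$ with probability at most $2^{1-J}$, and the expected number of products with $W$ is at most $J(N+1)$. Stop the computation if it asks for more than $m/2$ products, and otherwise return the last $m$ coordinates of the result. Lemma~\ref{lem:wishart} and Markov's inequality give
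\[
\delta\le\frac\delta4+\frac\delta4+\frac{2J(N+1)}{m}.
\]
Thus $N+1\ge\delta m/(4J)$. Since $N\ge1/28$, it follows that $N$ is at least a constant multiple of $\rho$. Together with \eqref{lowvar}, this proves the first claim of Theorem~\ref{thm:lower}.

\subsection*{The Fixed-Sample Method}

Let SSN-CG use samples of size $T$. On an alternative problem from the first part, the sample misses the modified block with probability at least $1-T/n_0$. The step is then $0$ or $e$, and neither reduces the error. Hence $T\ge n_0/2$.

On problems with identical components, one CG step costs $T$ component products but reveals only one product with $H$. The argument for the spectral term therefore applies with $N/T$ in place of $N$. Moreover $N/T\ge1/2$, because a run with no CG step makes no progress. So $N/T$ is at least a constant multiple of $\rho$, which proves the second claim. \qed

\begin{thebibliography}{99}\small
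\bibitem{lissa} N. Agarwal, B. Bullins and E. Hazan. Second-order stochastic optimization for machine learning in linear time. \emph{J. Mach. Learn. Res.} 18, 2017.
\bibitem{katyusha} Z. Allen-Zhu. Katyusha: the first direct acceleration of stochastic gradient methods. \emph{STOC}, 2017.
\bibitem{al} O. Axelsson and G. Lindskog. On the rate of convergence of the preconditioned conjugate gradient method. \emph{Numer. Math.} 48, 1986.
\bibitem{source} A. S. Berahas, R. Bollapragada and J. Nocedal. An investigation of Newton-Sketch and subsampled Newton methods. arXiv:1705.06211, 2017.
\bibitem{bbn} R. Bollapragada, R. H. Byrd and J. Nocedal. Exact and inexact subsampled Newton methods for optimization. \emph{IMA J. Numer. Anal.} 39, 2019.
\bibitem{bhsw} M. Braverman, E. Hazan, M. Simchowitz and B. Woodworth. The gradient complexity of linear regression. \emph{COLT}, 2020. arXiv:1911.02212.
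\bibitem{byrd} R. H. Byrd, G. M. Chin, W. Neveitt and J. Nocedal. On the use of stochastic Hessian information in optimization methods for machine learning. \emph{SIAM J. Optim.} 21, 2011.
\bibitem{carmon} Y. Carmon, D. Hausler, A. Jambulapati, Y. Jin and A. Sidford. Optimal and adaptive Monteiro-Svaiter acceleration. arXiv:2205.15371, 2022.
\bibitem{dem} M. Derezi\'nski, E. N. Epperly and R. A. Meyer. The matrix-vector complexity of $Ax=b$. arXiv:2602.04842, 2026.
\bibitem{edelman} A. Edelman. Eigenvalues and condition numbers of random matrices. \emph{SIAM J. Matrix Anal. Appl.} 9, 1988.
\bibitem{erhel} J. Erhel and F. Guyomarc'h. An augmented conjugate gradient method for solving consecutive symmetric positive definite linear systems. \emph{SIAM J. Matrix Anal. Appl.} 21, 2000.
\bibitem{gonen} A. Gonen, F. Orabona and S. Shalev-Shwartz. Solving ridge regression using sketched preconditioned SVRG. \emph{ICML}, 2016.
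\bibitem{ijll} S. Ilandarideva, A. Juditsky, G. Lan and T. Li. Accelerated stochastic approximation with state-dependent noise. arXiv:2307.01497, 2023.
\bibitem{jm} R. Jiang and A. Mokhtari. Accelerated quasi-Newton proximal extragradient: faster rate for smooth convex optimization. \emph{NeurIPS}, 2023.
\bibitem{lan} G. Lan. An optimal method for stochastic composite optimization. \emph{Math. Program.} 133, 2012.
\bibitem{lhyz} D. Lin, Y. Han, H. Ye and Z. Zhang. Stochastic distributed optimization under average second-order similarity: algorithms and analysis. \emph{NeurIPS}, 2023.
\bibitem{catalyst} H. Lin, J. Mairal and Z. Harchaoui. A universal catalyst for first-order optimization. \emph{NeurIPS}, 2015.
\bibitem{liu} Y. Liu, H. Zhao, Y. Xu, P. Yue and C. Fang. Accelerated gradient algorithms with adaptive subspace search for instance-faster optimization. arXiv:2312.03218, 2023.
\bibitem{martens} J. Martens. Deep learning via Hessian-free optimization. \emph{ICML}, 2010.
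\bibitem{ms} R. D. C. Monteiro and B. F. Svaiter. An accelerated hybrid proximal extragradient method for convex optimization and its implications to second-order methods. \emph{SIAM J. Optim.} 23, 2013.
\bibitem{musco} C. Musco, P. Netrapalli, A. Sidford, S. Ubaru and D. P. Woodruff. Spectrum approximation beyond fast matrix multiplication: algorithms and hardness. arXiv:1704.04163, 2017.
\bibitem{pj} B. T. Polyak and A. B. Juditsky. Acceleration of stochastic approximation by averaging. \emph{SIAM J. Control Optim.} 30, 1992.
\bibitem{powell} M. J. D. Powell. A new algorithm for unconstrained optimization. In \emph{Nonlinear Programming}, Academic Press, 1970.
\bibitem{roosta} F. Roosta-Khorasani and M. W. Mahoney. Sub-sampled Newton methods. \emph{Math. Program.} 174, 2019.
\bibitem{saad} Y. Saad. On the Lanczos method for solving symmetric linear systems with several right-hand sides. \emph{Math. Comp.} 48, 1987.
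\bibitem{shamir} O. Shamir. A simple complexity lower bound for solving $Ax=b$. arXiv:2609.10874, 2026.
\bibitem{ss} V. Simoncini and D. B. Szyld. Theory of inexact Krylov subspace methods and applications to scientific computing. \emph{SIAM J. Sci. Comput.} 25, 2003.
\bibitem{ye} H. Ye, L. Luo and Z. Zhang. Approximate Newton methods. \emph{J. Mach. Learn. Res.} 22, 2021.
\end{thebibliography}

\end{document}
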